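# Synthesizing Observation-Based Strategies for Rational Equivalences with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of uniform strategies, the plays that a player confuses are described by a rational relation, that is, by a nondeterministic transducer whose two heads move independently. The existence of a winning observation-based strategy is undecidable in this generality. We prove that it is decidable, for one player against an opponent on a finite arena with an $\omega$-regular objective, whenever the relation is an equivalence with perfect recall. Finite-memory strategies suffice and can be computed. No synchrony is assumed, one move may disclose an unbounded amount of information, and the objective need not be observable. For these relations, it follows that the strictly-uniform strategy problem is decidable for formulas that require the strategy to be observation-based and use the strict modality only positively. Dropping perfect recall, symmetry or transitivity makes the synthesis problem undecidable.

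## 1 Introduction

A strategy in a game of infinite duration selects a subtree of the unfolding of the arena. A winning condition constrains each branch of this subtree separately. Imperfect information constrains several branches at once, since a player must act alike after plays that she cannot tell apart.

Maubert, Pinchinat and Bozzelli [1] describe such constraints by a rational relation between finite plays and a modality $\mathsf R$ that ranges over related plays. They solve the *fully-uniform* strategy problem, where $\mathsf R$ ranges over all plays of the arena. Observation-based strategies belong to the *strictly-uniform* problem, where $\mathsf R$ ranges over the outcomes of the strategy. They leave this problem open and ask for classes of rational relations that make it decidable. It was later shown undecidable for rational relations and 2EXPTIME-complete for recognizable ones [2, 3]. A recognizable equivalence has finitely many classes, so it describes a player with bounded memory.

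For players who remember, decidability has been obtained for particular ways of receiving information. The powerset construction handles one observation per move [4, 5]. It extends to invisible moves [6] and, in the synchronous case, to epistemic objectives [7]. Berwanger and Doyen [8] study synchronous two-tape automata with perfect recall. They show that these reduce to finite-state observations exactly when the tree of information sets has bounded branching; see also [10]. Beyond bounded branching, the closest work is that of Berwanger, Doyen and Soullard [9]. They solve synchronous full-information protocols with observable objectives by constructing a finite quotient of the game.

We show that the way in which information is received does not matter for decidability. **For every rational equivalence with perfect recall and every $\omega$-regular objective on a finite arena, observation-based synthesis for one player is decidable, and finite memory suffices.** We also solve the combination proposed at the end of [1], where the strategy must be observation-based and must satisfy fully-uniform conditions on the knowledge of other agents. The player's relation must be an equivalence with perfect recall, while those of the other agents may be arbitrary rational relations.

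Asynchrony is the main difficulty. With a synchronous relation, related plays can be cut at the same position, and first-order properties of plays are regular. Both facts fail for rational relations. It is not even clear that a finite automaton can recognize the moments at which the player learns something.

The proof has three ingredients.

1. We attach a weight to each position of a play and show that runs of the transducer preserve it up to a constant. It replaces the common clock of the synchronous case.
2. We show that the player revises her opinion about any fixed prefix only a bounded number of times. Together with the weights, this implies that the tree of information sets has a finite bisimulation quotient.
3. Counting these revisions turns any hidden $\omega$-regular objective into an observable parity condition.

Solving the game through a finite bisimulation quotient is the scheme of [9]. Deleting transducer cycles to shorten a representative is an idea of Johnson [13], and buffering a bounded lag is standard [16]. The third ingredient is in the spirit of the determinization of Muller and Schupp [18].

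Section 2 fixes notation, Section 3 defines the problems, and Section 4 gives examples. Section 5 states and proves the decidability results. Section 6 shows that their hypotheses are needed, and Section 7 discusses what remains open.

## 2 Preliminaries

An *arena* is a finite directed graph with positions $V=V_1\uplus V_2$, an initial position, and a valuation of atomic propositions. Every position has a successor, and the players need not alternate. A map $\mathit{act}:V\to\mathit{Act}$ is injective on the successors of each position of $V_1$, so that Player 1 moves by choosing an action. The proposition $p_1$ marks $V_1$, and $p_a$ marks $\mathit{act}^{-1}(a)$.

*Plays* are paths from the initial position. A *strategy* $\sigma$ maps each finite play ending in $V_1$ to an available action, and $\mathrm{Out}(\sigma)$ is the set of infinite plays that follow it. It has *finite memory* if a finite automaton reading the play computes the action.

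A *transducer* $T$ is a finite automaton whose transitions are labelled $(a,\varepsilon)$, $(\varepsilon,a)$ or $(\varepsilon,\varepsilon)$. A path is *initial* if it starts in an initial state. A *run* is an initial path that ends in a final state. The labels of runs form the *rational relation* $[T]$. A run labelled $(u,v)$ *visits* $(i,j)$ if at some moment it has read exactly $i$ letters of $u$ and $j$ letters of $v$. Every nonempty rational relation has a *trim* transducer, meaning here that every state lies on a run and that no transition is labelled $(\varepsilon,\varepsilon)$.

We use the following classical facts, all of which are effective [14, 15].

- Images and inverse images of regular languages under rational relations are regular.
- Regular languages of finite words are exactly those definable in monadic second-order logic (MSO).
- Every $\omega$-regular language has a deterministic parity automaton. It accepts when the largest priority seen infinitely often is even.
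- Finite parity games can be solved, and the winner has a positional winning strategy.

## 3 Uniform strategies under perfect recall

Let $\sim$ be a rational relation that is an equivalence on its domain $H\subseteq\Sigma^*$. The set $H$ is regular. We write $[u]$ for the class of $u$.

**Definition 1.** The relation $\sim$ has *perfect recall* if, whenever $u\sim v$ and $u'\in H$ is a prefix of $u$, some prefix $v'$ of $v$ satisfies $u'\sim v'$.

When $H$ is the set of all finite plays, this is the asynchronous notion of Halpern and Vardi [11]. When $H$ is the set of plays ending in $V_1$, it follows from Kuhn's condition [12]. We do not require the player to observe her own actions or to know how many moves have been made.

An *information relation* on an arena is a rational equivalence with perfect recall whose domain consists of finite plays and contains all those ending in $V_1$. As usual, related plays ending in $V_1$ must offer the same actions. A strategy is *observation-based* if it chooses the same action on such plays.

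We use the logic of [1] with both kinds of modalities:
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf R\varphi\mid\mathsf R_k\varphi .$$
Formulas are evaluated at a position $i$ of an infinite play $\pi$, relative to a strategy $\sigma$. The temporal operators have their usual meaning.

- The *strict* formula $\mathsf R\varphi$ holds if $\varphi$ holds at every $(\pi',j)$ with $\pi'\in\mathrm{Out}(\sigma)$ and $\pi[0,i]\sim\pi'[0,j]$.
- The *full* formula $\mathsf R_k\varphi$ holds if $\varphi$ holds at every $(\pi',j)$ with $\pi'$ an infinite play and $\pi[0,i]\leadsto_k\pi'[0,j]$. Here $\leadsto_k$ is an arbitrary rational relation.

A strategy *satisfies* a formula if all its outcomes do at position $0$. Being observation-based on the outcomes is expressed by
$$\mathtt{SameAct}:=\mathsf G\Big(p_1\to\bigvee_{a\in\mathit{Act}}\mathsf R\,(p_1\to\mathsf X p_a)\Big).$$
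This is the formula of [1] with an inner guard $p_1$, which is needed because related plays may end in positions of different players. A formula is *admissible* if every occurrence of $\mathsf R$ lies under an even number of negations and outside the scope of every $\mathsf R_k$.

We reduce synthesis to a problem about words. Let $H\subseteq\Sigma^+$ and let $L$ be a nonempty finite set. A labelling $\lambda:H\to L$ is *uniform* if it is constant on classes, and *regular* if each $\lambda^{-1}(a)$ is regular. Put $\lambda(u)=\bot$ for $u\notin H$. For $\pi\in\Sigma^\omega$, let $\pi\otimes\lambda$ be the word whose $i$-th letter is $(\pi[i],\lambda(\pi[0,i]))$.

## 4 Concrete examples

### 4.1 Observations and synchronous relations

Suppose that each position emits one observation or none. Relate two plays when they emit the same sequence, either exactly or up to consecutive repetitions. Both relations are rational equivalences with perfect recall. So are the synchronous relations of [8], where one move may disclose the whole past.

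### 4.2 Reports delivered in batches

Let $h_0,h_1$ be morphisms on $X^*$. A play consists of rounds $w\,\mathtt t\,w'\,i\,\mathtt f$, with $w,w'\in X^*$ and $i\in\{0,1\}$. The player notices the signal $\mathtt t$, at which she may act. At the signal $\mathtt f$ she receives the report $h_i(ww')$, without being told $i$. She sees nothing else.

Her view is a rational function of the play, and it determines her earlier views. Having the same view is therefore a rational equivalence with perfect recall.

An information set may now be infinite and have infinitely many successors. We also have $w\,\mathtt t\,0\,\mathtt f\sim\mathtt t\,w\,0\,\mathtt f$, so an unbounded amount of data may lie on either side of a decision. Finally, asking whether $w\,\mathtt t\,0\,\mathtt f\sim w\,\mathtt t\,1\,\mathtt f$ for some nonempty $w$ is Post's correspondence problem. First-order properties of the tree of plays with $\sim$ are thus undecidable for this family, whereas they are decidable for synchronous relations.

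## 5 Synthesizing observation-based strategies

In the following statements, relations are given by transducers that are assumed to have the stated properties.

**Theorem 1.** *Let $\sim$ be a rational equivalence with perfect recall on $H\subseteq\Sigma^+$, and let $W\subseteq(\Sigma\times(L\cup\{\bot\}))^\omega$ be $\omega$-regular. One can decide whether some uniform labelling $\lambda:H\to L$ satisfies $\pi\otimes\lambda\in W$ for all $\pi\in\Sigma^\omega$. If so, a regular such labelling can be computed.*

**Corollary 2.** *Given an arena, an information relation and an $\omega$-regular objective, one can decide whether Player 1 has a winning observation-based strategy. If so, one with finite memory can be computed.*

The automaton computing this strategy gives the same action on related plays. The player can therefore run it on any play ending in $V_1$ that she considers possible.

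**Corollary 3.** *Given an arena, an information relation $\sim$, rational relations $\leadsto_k$ and an admissible formula $\varphi$, one can decide whether some strategy satisfies $\mathtt{SameAct}\wedge\varphi$. If so, one with finite memory can be computed.*

### 5.1 Recognizing when the player learns

Let $\sim$ be a nonempty rational equivalence with perfect recall on $H\subseteq\Sigma^*$, given by a trim transducer $T$ with $N$ states. Let $\|u\|$ be the least length of a word in $[u]$. A word of $H$ is an *entry* if none of its proper prefixes is equivalent to it. The *depth* $d(x)$ of any word $x$ is the number of its nonempty prefixes that are entries.

**Lemma 4.**

1. *If $u',u\in H$ and $u'$ is a prefix of $u$, then $\|u'\|\le\|u\|$, with equality exactly when $u'\sim u$.*
2. *Each word of $H$ is equivalent to its last entry. If $u\sim v$, then $d(u)=d(v)$ and the corresponding entries of $u$ and $v$ are equivalent.*
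3. *If an initial path of $T$ is labelled $(x,y)$, then $|d(x)-d(y)|<N$.*

*Proof.* (1) A shortest $v\in[u]$ has a prefix $v'\sim u'$. Thus $\|u'\|\le|v'|\le|v|=\|u\|$, and equality forces $v'=v$. The converse is immediate.

(2) By (1), the classes met along $u$ appear in strictly increasing order of $\|\cdot\|$, and no class reappears after another one has been entered. By perfect recall, the same classes are met along $v$.

(3) Complete the path to a run labelled $(xs,yt)$ with $|s|+|t|<N$. Then $d(xs)=d(yt)$, and each letter adds at most one to the depth. ∎

Suppose that each tape carries one additional symbol per entry. By (3), a transducer simulating $T$ can check that the two sequences of symbols agree, using a queue of bounded length. We call this the *queue construction*.

For $u\in H$ and $0\le i\le|u|$, define the *weights*
$$\mu_u(i)=\min j,\qquad \nu_u(i)=\min\,(|v|-j).$$
Both minima range over all $v$ and $j$ such that some run of $T$ labelled $(u,v)$ visits $(i,j)$.

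Let $\mathrm{Acc}(s)$ be the set of states from which some path reading $s$ on the first tape reaches a final state. Each value of $\mathrm{Acc}$ is taken on a regular set. Whether $xs\in H$, and the value $\mu_{xs}(|x|)$, depend on $s$ only through $\mathrm{Acc}(s)$. Moreover,
$$\mu_{xs}(|x|)\le\|xs\|\le\mu_{xs}(|x|)+N(|s|+1).\tag{$*$}$$
For the first inequality, take a run relating $xs$ to a shortest equivalent word. For the second, take a run attaining the minimum, and delete from its remaining part all cycles that read only the second tape. The mirror statements hold for $\nu$.

**Lemma 5.** *For every transducer $U$ with $[U]\subseteq{\sim}$, one can compute $K$ such that the following hold.*

1. *If a run of $U$ labelled $(u,v)$ visits $(i,j)$, then $|\mu_u(i)-\mu_v(j)|\le K$ and $|\nu_u(i)-\nu_v(j)|\le K$.*
2. *If $u,ub\in H$ and $i\le|u|$, then $\mu_u(i)\le\mu_{ub}(i)+K$ and $\nu_u(i)\le\nu_{ub}(i)+K$.*
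3. *If $|v|=\|v\|$ and $j\le j'\le|v|$, then $\mu_v(j')-\mu_v(j)$ and $\nu_v(j)-\nu_v(j')$ are both at least $(j'-j)/N-1$.*

*Proof.* (1) Write $u=xs$ and $v=yt$, where the run is in state $q$ after $(x,y)$. There are finitely many triples $(q,\mathrm{Acc}(s),\mathrm{Acc}(t))$. For each one that occurs, compute a pair $(s_0,t_0)$ with the same values of $\mathrm{Acc}$ that leads $U$ from $q$ to a final state.

Then $xs_0\sim yt_0$, so $\|xs_0\|=\|yt_0\|$. Replacing $s,t$ by $s_0,t_0$ does not change the two weights. By $(*)$, they differ by at most $N(|s_0|+|t_0|+1)$. The argument for $\nu$ is the mirror image.

(2) Write $u=xs$ with $|x|=i$. For each possible pair $(\mathrm{Acc}(s),\mathrm{Acc}(sb))$, compute words $s_0,b_0$ that give the same pair. By $(*)$ and Lemma 4(1),
$$\mu_u(i)\le\|xs_0\|\le\|xs_0b_0\|\le\mu_{ub}(i)+N(|s_0b_0|+1).$$
For $\nu$, let $x_0$ be a shortest word that, read on the first tape, reaches the same set of states as $x$. There are finitely many such words, and
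$$\nu_u(i)\le\|x_0s\|\le\|x_0sb\|\le\nu_{ub}(i)+N(|x_0|+1).$$

(3) A run of $T$ with $v$ on the first tape never makes $N$ consecutive steps on that tape. Otherwise, deleting a cycle would give a shorter word equivalent to $v$. Between positions $j$ and $j'$ of $v$, the run therefore reads at least $(j'-j)/N-1$ letters on the second tape. Apply this to runs attaining $\mu_v(j')$ and $\nu_v(j)$. ∎

**Proposition 6.** *The set of entries is effectively regular.*

*Proof.* Take $K$ for $U=T$. Suppose that $u\sim ub$, and let $v$ be a shortest word of their class. Choose runs labelled $(u,v)$ and $(ub,v)$. If they visit $(i,j)$ and $(i,j')$ respectively, then Lemma 5(1,2) gives
$$\mu_v(j)\le\mu_v(j')+3K,\qquad\nu_v(j)\le\nu_v(j')+3K.$$
By Lemma 5(3), the first inequality bounds $j-j'$ and the second bounds $j'-j$. Hence $|j-j'|\le\Delta:=N(3K+1)$.

A nondeterministic automaton can now guess a factorization $ub$ of its input with $b\ne\varepsilon$, a word $v$, and both runs. It stores only the at most $\Delta$ letters of $v$ that one run has read and the other has not. It accepts exactly the words of $H$ that are not entries. ∎

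### 5.2 Revising the past

Proposition 6 will allow us to mark entries by a letter $\#$. For a word $u$ over an alphabet $\Gamma\ni\#$, let $u{\upharpoonright}n$ be its prefix ending at the $n$-th $\#$, with $u{\upharpoonright}0=\varepsilon$. A *block* is a word whose only $\#$ is its last letter.

**Definition 2.** A rational equivalence $\approx$ with nonempty domain $D\subseteq\{\varepsilon\}\cup\Gamma^*\#$ is *normal* if $u\approx v$ implies $|u|_\#=|v|_\#$ and $u{\upharpoonright}n\approx v{\upharpoonright}n$ for all $n\le|u|_\#$.

A normal relation has perfect recall, and on prefixes of words of $D$ the depth is the number of letters $\#$. Until the end of Section 5.4, $\approx$ is normal and is given by a trim transducer $T$ with $N$ states.

The classes form the *information tree*. Its root is $\{\varepsilon\}$, and $[ub]$ is a child of $[u]$ whenever $u,ub\in D$ and $b$ is a block. An infinite word $\pi$ *follows* a branch $J_0J_1\cdots$ if $\pi{\upharpoonright}n$ is defined and belongs to $J_n$ for all $n$.

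Let $\mathrm{Live}(r)$ be the set of states from which some path reads $r$ on the first tape, so that $\mathrm{Live}(rb)\subseteq\mathrm{Live}(r)$. Let $\mathrm{Reach}(x)$ be the set of states reached by initial paths that read $x$ on the second tape.

Consider a step from a class $J_t$ of depth $t\ge n$ to a child $J_{t+1}$. The step is *$n$-quiet* if $t\ge n+N$ and some $u\in J_{t+1}$ has a factorization
$$u=prb,\qquad p=u{\upharpoonright}(n+N),\qquad pr=u{\upharpoonright}t,\qquad\mathrm{Live}(r)=\mathrm{Live}(rb).$$
Otherwise it is *$n$-loud*.

The next lemma says that loud steps are rare. It also says that a quiet step can be made without changing the first $n$ blocks, in a way that depends on them only through finite information.

**Lemma 7.**

1. *Every path from the root has at most $2N$ steps that are $n$-loud.*
2. *Let the step from $J_t$ to $J_{t+1}$ be $n$-quiet, and let $xs\in J_t$, where $x$ is a prefix of $(xs){\upharpoonright}n$. There is a word $s^+$ with $xs^+\in J_{t+1}$ and $(xs^+){\upharpoonright}n=(xs){\upharpoonright}n$ that has the following property. Whenever $\mathrm{Reach}(y)=\mathrm{Reach}(x)$, both $ys$ and $ys^+$ are in $D$, and $[ys^+]$ is a child of $[ys]$.*

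*Proof.* (1) There are $N$ steps with $n\le t<n+N$. For the others, it suffices to consider a finite path. Fix a word $u$ in its last class, and write $u{\upharpoonright}t=pr_t$ with $p=u{\upharpoonright}(n+N)$. The sets $\mathrm{Live}(r_t)$ decrease with $t$. They decrease strictly at every loud step, since otherwise $u{\upharpoonright}(t+1)$ would witness that the step is quiet. This happens at most $N$ times.

(2) Let $prb$ witness that the step is quiet. Take a run labelled $(pr,xs)$, and stop it in a state $q$ when it has read $p$ on the first tape. By Lemma 4(3), it has then read a word of depth greater than $n$ on the second tape. This word has the form $xz$, where $s=zs_1$.

We have $q\in\mathrm{Live}(r)=\mathrm{Live}(rb)$. Since $T$ is trim, some path from $q$ to a final state is labelled $(rbe,s_2)$, for suitable words $e$ and $s_2$.

Let $\mathrm{Reach}(y)=\mathrm{Reach}(x)$. Replace the initial part of the run that reads $x$ on the second tape by one that reads $y$ and ends in the same state. This gives an initial path to $q$ labelled $(p',yz)$, for some $p'$. For $y=x$ we keep $p'=p$. The two continuations from $q$ give
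$$p'r\approx yzs_1=ys,\qquad p'rbe\approx yzs_2.$$
In particular, $|s_2|_\#>|s_1|_\#$.

Put $s^+=z\,\big(s_2{\upharpoonright}(|s_1|_\#+1)\big)$, which does not depend on $y$. Truncating the second equivalence gives $p'rb\approx ys^+$, so $[ys^+]$ is a child of $[ys]$. For $y=x$ we obtain $xs^+\in J_{t+1}$. Finally, $xs$ and $xs^+$ share the prefix $xz$, which has depth greater than $n$. ∎

Classes may be infinite, so the following fact does not come from König's lemma.

**Lemma 8.** *Every infinite branch of the information tree of a normal relation is followed by some word.*

*Proof.* For fixed $n$, the nonempty sets $J_t{\upharpoonright}n=\{u{\upharpoonright}n:u\in J_t\}$ decrease with $t\geq n$. By Lemma 7(2), they do not change at $n$-quiet steps. They therefore stabilize at a nonempty set $F_n\subseteq J_n$.

For large $t$ we have both $F_n=J_t{\upharpoonright}n$ and $F_{n+1}=J_t{\upharpoonright}(n+1)$. Hence every word of $F_n$ extends to a word of $F_{n+1}$. The limit of a chain of such extensions follows the branch. ∎

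### 5.3 A finite quotient

A *colouring* of the information tree is a regular uniform map from $D$ to a finite set. Bisimilarity of coloured nodes is defined by the usual game. In each round Spoiler chooses a child on one side, Duplicator chooses a child on the other, and the colours must always agree.

**Proposition 9.** *For every normal relation and every colouring, bisimilarity has finitely many classes. The corresponding subsets of $D$ are regular and can be computed.*

*Proof.* Duplicator will represent the two current nodes by words $xs$ and $ys$ with a common suffix. She changes $x$ and $y$ only at loud steps. A run of $T$ may move the cut between prefix and suffix to a greater depth, and we use the weights to prevent this.

*Truncated runs.* Let $U$ simulate $T$, with one additional possibility. When the word read on a tape is empty or ends in $\#$, it may close that tape, after which it guesses the letters of that tape instead of reading them. It keeps the difference between the numbers of letters $\#$ actually read, within $[-N,N]$. It accepts if $T$ accepts, both tapes are closed, and the difference is zero.

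By normality, $[U]\subseteq{\approx}$. Let $K$ be its constant from Lemma 5. For $w\in D$ of depth at least $n$, put
$$h_n(w,i)=\mu_{w{\upharpoonright}n}\big(\min(i,|w{\upharpoonright}n|)\big).$$
By Lemma 4(3), $U$ can simulate any run of $T$ on words of depth at least $n$ while closing both tapes at depth $n$. So if such a run is labelled $(w,w')$ and visits $(i,j)$, then
$$|h_n(w,i)-h_n(w',j)|\le K.\tag{$**$}$$

*Types of prefixes.* Fix a deterministic automaton that recognizes $D$ and computes the colouring. Write $x\equiv_0y$ if $x$ and $y$ lead it to the same state and $\mathrm{Reach}(x)=\mathrm{Reach}(y)$.

Write $x\equiv_{k+1}y$ if $x\equiv_0y$ and the following holds for every state $q$ and every $\equiv_k$-class $C$. Some initial path to $q$ has its label in $\{x\}\times C$ if and only if some initial path to $q$ has its label in $\{y\}\times C$.

Each $\equiv_k$ has finite index. Set $\ell=N(4NK+N+2)$.

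*Claim.* Let $u=x_0z$ and $u'=y_0z$ be shortest words of their classes, with $|z|=\ell$ and $x_0\equiv_{4N}y_0$. Then $[u]$ and $[u']$ are bisimilar.

Let $n=d(u)$ and $n'=d(u')$. Call a round *expensive* if Spoiler makes an $n$-loud step on the left or an $n'$-loud step on the right. By Lemma 7(1), a play has at most $4N$ expensive rounds. After $j$ expensive rounds, Duplicator maintains that the current nodes are $[xs]$ and $[ys]$, where $x\equiv_{4N-j}y$ and
$$h_n(xs,|x|)\le\|u\|-\ell/N+1+jK,\qquad h_{n'}(ys,|y|)\le\|u'\|-\ell/N+1+jK.$$
This holds initially by Lemma 5(3) and $(*)$. It implies that the colours agree.

It also implies that $x$ is a prefix of $w=(xs){\upharpoonright}n$. Otherwise $(*)$ and $w\approx u$ would give $h_n(xs,|x|)=\mu_w(|w|)\ge\|u\|-N$, whereas the invariant bounds this number by $\|u\|-N-1$. Likewise, $y$ is a prefix of $(ys){\upharpoonright}n'$.

By symmetry, suppose that Spoiler chooses a child $J$ of $[xs]$.

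- *The step is $n$-quiet.* Duplicator takes $s^+$ from Lemma 7(2) and answers $[ys^+]$. The prefixes $x,y$ and the left truncation at depth $n$ are unchanged. Both sides have made equally many steps, so $d(x)-n=d(y)-n'$. Hence the right truncation at depth $n'$ is unchanged too, and the invariant is preserved.

- *The step is $n$-loud.* Then $j<4N$. Choose $vb\in J$, where $v\approx xs$ and $b$ is a block. Cut a run labelled $(xs,v)$ when it has read $x$. Say that it is in state $q$ after $(x,x')$, and write $v=x's'$. Since $x\equiv_{4N-j}y$, some initial path to $q$ is labelled $(y,y')$ with $x'\equiv_{4N-j-1}y'$. Hence $ys\approx y's'$. Also $y's'b\in D$, because $x'\equiv_0y'$. Duplicator answers $[y's'b]$ and continues with $x'$, $y'$ and the suffix $s'b$. Applying $(**)$ to the two runs gives the invariant for $j+1$.

This proves the claim. There are finitely many words shorter than $\ell$, finitely many words $z$ of length $\ell$, and finitely many $\equiv_{4N}$-classes. Bisimilarity therefore has finite index.

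*Computation.* If $X$ is a regular union of classes, so is
$$\mathrm{pre}(X)=\{u:\ vb\in X\text{ for some }v\approx u\text{ and some block }b\}.$$
Start with the partition by colours, and repeatedly refine it by the sets $\mathrm{pre}(X)$, where $X$ ranges over its parts. This never separates bisimilar nodes, so it stabilizes. A stable partition is a bisimulation, so the result is bisimilarity. ∎

### 5.4 Making the objective observable

**Proposition 10.** *For every normal relation and every $\omega$-regular $B\subseteq\Gamma^\omega$, one can compute a colouring by priorities with the following property. An infinite branch is followed by some word of $B$ if and only if the largest priority occurring infinitely often on it is even.*

*Proof.* We first make the objective independent of the word that follows the branch. We then select one sequence of priorities for the branch, and show how to read off its limit superior.

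*Saturation.* Let $\pi,\pi'$ contain infinitely many letters $\#$. They follow a common branch exactly when $T$ has an infinite initial path labelled $(\pi,\pi')$.

Indeed, every finite initial part of such a path extends to a run, so normality gives $\pi{\upharpoonright}n\approx\pi'{\upharpoonright}n$ for all $n$. Conversely, König's lemma applied to the runs on the pairs $(\pi{\upharpoonright}n,\pi'{\upharpoonright}n)$ gives an infinite path. By Lemma 4(3), it reads both words entirely.

Let $B'$ be the set of words that follow a common branch with some word of $B$. A Büchi automaton can guess that word and the path, so $B'$ is $\omega$-regular. Take a deterministic parity automaton for $B'$ with priorities in $\{0,\dots,m\}$. The *profile* $e(u)$ of a sequence of blocks lists the largest priority that this automaton meets in each block.

*The least profile.* Fix a branch $J_0J_1\cdots$, and let $e_t$ be the lexicographically least profile of a word of $J_t$. The first $n$ letters of $e_t$ form the least profile of a word of $J_t{\upharpoonright}n$. By Lemma 7, they change at most $2N$ times as $t\ge n$ increases. Thus $e_t$ converges to an infinite word $e_\infty$.

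The relation "$u\approx v$ and $e(u)=e(v)$" is rational by the queue construction, and it is normal. The nonempty sets
$$\{u\in J_n:\ e(u)\text{ is a prefix of }e_\infty\}$$
form a branch of its information tree. By Lemma 8, some word with profile $e_\infty$ follows $J_0J_1\cdots$. Consequently, a word of $B$ follows this branch exactly when $\limsup e_\infty$ is even.

*Counting revisions.* Let $\kappa(n,t)\le2N$ be the number of indices $i$ with $n\le i<t$ such that $e_i$ and $e_{i+1}$ differ within their first $n$ letters. For $0\le k\le2N$, say that position $j\ge1$ is *$k$-confirmed at time $t$* if $\kappa(n,t)\ge k$ for some $n$ with $j\le n\le t$. Once true, this remains true.

For $t\geq1$, consider the pairs $(k,e_t[j])$ such that $j$ first becomes $k$-confirmed at time $t$. There is at least one, given by $k=0$ and $j=t$. Colour $J_t$ by the lexicographically largest of them. Colour the root $(0,0)$. The colour of a node depends only on that node and its ancestors.

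Let $k^*=\limsup_n\kappa(n,\infty)$, and choose $n_0$ such that $\kappa(n,\infty)\le k^*$ for all $n\ge n_0$. Then:

- For $k>k^*$, only positions below $n_0$ are ever $k$-confirmed.
- Every position is eventually $k^*$-confirmed.
- If $j\ge n_0$ is $k^*$-confirmed at time $t$, its witness $n$ satisfies $\kappa(n,t)=\kappa(n,\infty)$. Hence $e_t[j]=e_\infty[j]$.

Only finitely many positions are confirmed at any one time. So the largest colour occurring infinitely often is $(k^*,\limsup e_\infty)$. We encode $(k,p)$ by the priority $2(m+1)k+p$, which preserves the order and the parity of $p$.

*Regularity.* Write a profile $\alpha$ on the letters $\#$ of a word $u$. By the queue construction, the condition "$\alpha=e(v)$ for some $v\approx u$" is regular, hence MSO-definable. The least such $\alpha$ is then MSO-definable. Relativizing to the prefixes $u{\upharpoonright}i$ defines all the words $e_i$ for $i\le d(u)$. Since the counts are bounded by $2N$, the colour of $[u]$ is MSO-definable from $u$. ∎

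### 5.5 Proofs of the main results

*Proof of Theorem 1.* If $H$ is empty, the problem is an inclusion of $\omega$-regular languages. Assume otherwise, and let $\Gamma=\Sigma\uplus L\uplus\{\#\}$.

Suppose that the entries among the prefixes of $\pi\in\Sigma^\omega$ are $b_1,\ b_1b_2,\ \dots$. A *code* of $\pi$ is a word
$$a_0\,b_1\,\#\,a_1\,b_2\,\#\,a_2\cdots\qquad(a_k\in L).$$
If there are only $n$ entries, the code ends with $a_n$ followed by the rest of $\pi$. The code describes the labelling of $\pi$ in which each prefix $h\in H$ carries $a_{d(h)}$ and all other prefixes carry $\bot$. The label $a_0$ is a dummy. By Proposition 6, the set $B$ of codes that describe a word outside $W$ is effectively $\omega$-regular.

Let $D$ consist of the prefixes of codes that are empty or end in $\#$. Put $\varepsilon\approx\varepsilon$. Relate two nonempty words of $D$ if they carry the same sequence of labels and their projections to $\Sigma$ are $\sim$-equivalent. This relation is rational by the queue construction, and normal by Lemma 4(2).

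Call a label $a$ *safe* at a node $J$ if $Ja\Sigma^\omega\cap B=\emptyset$. Safety accounts for the words along which the player never learns anything more. The set of $u\in D$ with $ua\Sigma^\omega\cap B\ne\emptyset$ is regular, and so is its image under $\approx$. We may therefore colour each node by its last label, its set of safe labels, and its priority from Proposition 10.

Consider the following game on the information tree. Player 1 chooses a safe label $a$, and her opponent chooses a child whose last label is $a$. A player who cannot move loses. Player 1 wins an infinite play if the largest priority occurring infinitely often is odd. By Proposition 9, this game has a computable finite bisimulation quotient. The quotient is a parity game with the same winner.

Suppose that a uniform labelling $\lambda$ is a solution. At each node other than the root, Player 1 chooses the value of $\lambda$ on the projection of that node. By Lemma 4(2), every word in every node reached carries the labels prescribed by $\lambda$. Her choices are therefore safe, and no word of $B$ follows a resulting branch. She wins.

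Conversely, let $g$ be a positional winning strategy in the quotient, extended arbitrarily outside the winning region. We view it as a regular uniform map $D\to L$. For $h\in H$ with entries $b_1,\dots,b_1\cdots b_n$, define
$$a_0=g(\varepsilon),\qquad a_k=g(a_0b_1\#\cdots a_{k-1}b_k\#),\qquad\lambda(h)=a_n.$$
A finite automaton computes $\lambda$ by detecting entries and running the automaton for $g$ on the code that it generates. By Lemma 4(2) and induction on $k$, equivalent words generate the same labels, so $\lambda$ is uniform.

For any $\pi$, the generated code follows $g$. If it has finitely many letters $\#$, it lies outside $B$ by safety. Otherwise it lies outside $B$ by Proposition 10. Hence $\pi\otimes\lambda\in W$. ∎

*Proof of Corollary 2.* Take $\Sigma=V$ and $L=\mathit{Act}$. Let $W$ require that every prefix that is a play ending in $V_1$ carries an available action, and that every infinite play following the labels meets the objective. Apply Theorem 1. ∎

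*Proof of Corollary 3.* The truth of a subformula $\mathsf R_k\psi$ is a regular property of the current prefix, independent of the strategy, as in [1]. Indeed, by induction, the finite plays having a continuation that violates $\psi$ at their last position form a regular set. We take the complement of its inverse image under $\leadsto_k$.

A label now consists of an action and a set of subformulas $\mathsf R\psi$ of $\varphi$. Let $\psi^\flat$ be obtained from $\psi$ by replacing each outermost strict subformula by the test "the current label is $\bot$ or contains this subformula". Let $W$ require available actions as before. On each play that follows the labels, let it also require that $\varphi^\flat$ holds initially, and that $\psi^\flat$ holds wherever the label contains $\mathsf R\psi$. This condition is $\omega$-regular.

Suppose that $\sigma$ satisfies $\mathtt{SameAct}\wedge\varphi$. Label each class with the strict subformulas true there. Add the common action of $\sigma$ on the outcome prefixes of that class that end in $V_1$. If there is no such prefix, use any action available at the plays of the class that end in $V_1$. The plays following this labelling are the outcomes of $\sigma$, and on them $\psi^\flat$ is equivalent to $\psi$. The labelling is thus a solution.

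Conversely, a solution defines an observation-based strategy, which satisfies $\mathtt{SameAct}$. We show by induction on nesting that a formula $\mathsf R\psi$ holds on its outcomes wherever the corresponding test succeeds. Outside $H$, the formula holds vacuously. Inside $H$, uniformity and $W$ give $\psi^\flat$ at every related position of an outcome. Since strict subformulas occur positively, the induction hypothesis gives $\psi$ there. For the same reason, $\varphi^\flat$ implies $\varphi$. Theorem 1 concludes the proof. ∎

## 6 Limits of decidability

For an arbitrary relation, call a labelling uniform if it gives equal labels to related words. Undecidability without perfect recall was established in [2, 3]. We include a short proof for our formulation.

**Proposition 11.** *The problem of Theorem 1 is undecidable for each of the following classes:*

1. *rational equivalences, without the assumption of perfect recall;*
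2. *rational partial orders with perfect recall, and reflexive symmetric rational relations with perfect recall;*
3. *intersections of two rational equivalences with perfect recall.*

*The problem of Corollary 3 becomes undecidable if the conjunct $\mathtt{SameAct}$ is omitted.*

*Proof.* (1) We reduce from tiling the quadrant by Wang tiles [17]. A word $a^ib^j\#$ names a cell and is equivalent only to itself. Followed by one of four direction letters, it names a side of that cell. Two such words are equivalent when they name the same edge of the grid. The objective asks that a cell be labelled by a tile, and a side by the corresponding colour of that tile. The solutions are exactly the tilings.

(2) Let $H$ consist of the words $c0\#$ and $c1\#$, where $c$ is a configuration of a deterministic Turing machine. Relate each word to itself, and relate $c0\#$ to $c'1\#$ when $c'$ is $c$ or its successor. This is a rational partial order, and its symmetric closure has the same uniform labellings. Both relations have perfect recall, since no word of $H$ is a proper prefix of another. Require label $0$ on the initial configuration and label $1$ on halting configurations. By determinism, a solution exists exactly when the machine does not halt.

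(3) Let $h_0,h_1:X^*\to Y^*$ be morphisms, and let $H=X^+0\#\cup Y^*1\#$. Put $f_k(w0\#)=h_k(w)$ and $f_k(z1\#)=z$. The kernels of $f_0$ and $f_1$ are rational equivalences with perfect recall. Require each word to be labelled by its bit. This labelling is uniform for the intersection of the kernels exactly when $h_0(w)\ne h_1(w)$ for all nonempty $w$.

For the last statement, Player 2 writes $a^ib^j\#$, Player 1 chooses a tile, and Player 2 chooses a side. The play then stays forever in a position marked $r_c$, where $c$ is the colour of that side of the tile. All plays before the choice of a side are equivalent. Later plays are equivalent when they name the same edge. This is an information relation, and the strategies satisfying the admissible formula $\mathsf G\bigwedge_c(r_c\to\mathsf R\,r_c)$ are exactly the tilings. ∎

## 7 Discussion

Propositions 9 and 10 turn a game with a rational perfect-recall equivalence and an $\omega$-regular objective into a finite parity game of perfect information. We have not determined the exact cost of this reduction. Corollary 3 contains the fully-uniform strategy problem, by taking equality for $\sim$, so its problem is non-elementary [1]. The lower bounds for full-information protocols [9] show that the information structure alone can also cause non-elementary complexity.

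Corollary 3 does not cover negative occurrences of the strict modality. A formula $\neg\mathsf R\psi$ asks for a witnessing outcome, and conflicting requests may need different children of a node. Bisimulation does not preserve the number of children. Moreover, one late disclosure may separate the witnesses of unboundedly many earlier requests. For synchronous observations, such formulas are handled in [7]. Whether $\mathtt{SameAct}\wedge\varphi$ is decidable for all strict formulas $\varphi$ and all information relations remains open.
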